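# Beyond the Oracle: Efficient Estimation of Large Sparse Covariance Matrices and Its Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Sparse covariance estimators are usually judged against an oracle that knows the zero pattern and keeps the remaining entries of the sample covariance matrix. The risk of this oracle can exceed the semiparametric efficiency bound by an unbounded factor. We study when the bound itself can be attained from $n$ observations in dimension $d$, for a known pattern with at most $k$ entries per row.

Suppose first that the eigenvalues lie in a known interval $[1/\kappa,1]$. For Gaussian laws and heavier-tailed elliptical laws of bounded kurtosis, a polynomial-time multistage Huber estimator attains the bound when $k\kappa\log d=o(n)$. Conversely, let $k\ge4$ and $\kappa\to\infty$, and let $\min(d,k\kappa)$ exceed a large constant times $n$. Then there are patterns for which no estimator attains the bound uniformly, even for Gaussian data. In high dimensions the worst-case threshold is therefore $n\approx k\kappa$, up to a factor $\log d$.

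For general heavy-tailed laws whose quadratic forms are nondegenerate and satisfy a moment equivalence, and for $k\le d/2$, the bound is uniformly attainable if and only if $d^2=o(n)$.

***Index Terms*—** Sparse covariance estimation, oracle property, Cramér–Rao bound, semiparametric efficiency, heavy tails, Huber loss.

## I. Introduction

Large covariance matrices enter principal component analysis, beamforming and portfolio selection, often with fewer observations than variables. Estimation is still possible when most entries vanish. Thresholding attains the minimax rates over sparse classes [1], [2], and robust versions tolerate heavy tails [3], [4].

A finer goal is to match the *oracle*, which is told the $s$ nonzero positions and keeps those entries of the sample covariance matrix (SCM). Its Frobenius error has order $\sqrt{s/n}$. Wei and Zhao [5] reach this rate for sub-Gaussian data with a nonconvex penalty. Yu [6] combines such a penalty with the Huber loss and reaches it under $4(1+\gamma)$ moments and a minimal signal strength condition. The oracle and its robust analogue are also studied as masked estimators [7], [8].

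The oracle, however, discards information. Where the true covariance is zero, the SCM entry is pure sampling error. That error is observed, and it is correlated with the errors in the retained entries. In fixed dimension the optimal correction and the resulting efficiency bound are classical [9]–[12].

The correction depends on the inverse of a second-moment or fourth-moment matrix, and the known guarantees need many more observations than variables. The Gaussian likelihood is well behaved when $n$ is a large multiple of $d$ [13]. The efficiency theorems for many moment restrictions in [14], [15] need at least $d^4=o(n)$ here. We know of no efficiency result for $d\gg n$.

We ask when the efficiency bound, rather than the oracle, can be matched. Let the pattern be known, with at most $k$ entries per row.

1. **Attainability.** Let the eigenvalues lie in a known interval $[1/\kappa,1]$, and let $k\kappa\log d=o(n)$. For Gaussian laws and heavier-tailed elliptical laws of bounded kurtosis, our estimator attains the bound with constant one. Under a weaker two-sided variance condition on quadratic forms, it attains the bound up to a constant (Theorem 5).
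2. **Impossibility.** If $k\ge4$, $\kappa\to\infty$ and $\min(d,k\kappa)\ge C_0n$, then for some patterns no estimator attains the Gaussian Cramér–Rao bound uniformly (Theorem 7).
3. **Unstructured fourth moments.** Under only a nondegeneracy and a moment-equivalence condition, and for $k\le d/2$, the bound is uniformly attainable exactly when $d^2=o(n)$ (Theorem 8).

The gain over the oracle can be a gain in rate. In the Gaussian example of Section V, the Frobenius error falls from $\sqrt{s/n}$ to $\sqrt{d/n}$. In the same example, the oracle has relative spectral error at least of order $\kappa\sqrt{k/n}$, while our pilot estimator has error $O(\sqrt{k\kappa\log d/n})$.

The linear dependence on $\kappa$ comes from a variance bound for whitened sparse matrices (Lemma 12), which is a weighted counterpart of [7, Lemma 4.1]. The lower bound uses covariance matrices on expander graphs. They have a few nearly null directions, which carry much Fisher information but little mutual information.

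Several tools are borrowed. Iterated weighted least squares is due to Anderson [9], and spectral truncation to Minsker [16] (see also [4]). Gradually refined preconditioners appear in spectral sparsification [17] and private estimation [18]. Lemma 13 is a variant of Efroimovich's entropic van Trees inequality (see [19]). The sufficiency half of Theorem 8 adapts sample splitting for control variates [20]. The cost of fitting many control variates is classical in the Gaussian linear model [21].

### A. Notations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For $\Gamma\succeq0$, let $\|A\|_\Gamma=\|\Gamma^{1/2}A\Gamma^{1/2}\|_F$. This is increasing in $\Gamma$ for the semidefinite order. The matrix $A_{\mathcal S}$ agrees with $A$ on $\mathcal S$ and vanishes elsewhere. The relative spectral error of $\Gamma$ is
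$$\operatorname{rel}(\Gamma,\Sigma)=\|\Sigma^{-1/2}(\Gamma-\Sigma)\Sigma^{-1/2}\|.$$

The Huber loss $\rho_\alpha(u)$ equals $u^2/2$ for $|u|\le\alpha$ and $\alpha|u|-\alpha^2/2$ otherwise. Its derivative $\rho'_\alpha$ acts on a symmetric matrix by clipping the eigenvalues to $[-\alpha,\alpha]$.

Positive constants $c,C$ may change from line to line and depend only on the parameters $K,\gamma$ below. Limits are taken as $n\to\infty$. The quantities $d\ge2$, $k$, $\kappa$ and the pattern may depend on $n$.

## II. Problem Formulation

A *pattern* is a symmetric set $\mathcal S\subseteq[d]^2$ that contains the diagonal and has at most $k$ elements in each row. Let $s=|\mathcal S|$, and let $\mathbb S$ be the space of symmetric matrices supported on $\mathcal S$. We observe i.i.d. vectors $x_1,\dots,x_n$ from a law $P$ with unknown mean $\mu$ and positive definite covariance $\Sigma\in\mathbb S$.

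For symmetric $A$, put
$$q_A=(x-\mu)^\top A(x-\mu)-\langle A,\Sigma\rangle .$$
If $S$ is the unbiased SCM of $n'$ observations, Hoeffding's decomposition gives
$$\operatorname{Var}\langle A,S\rangle=\frac{\mathbb Eq_A^2}{n'}+\frac{2\|A\|_\Sigma^2}{n'(n'-1)}. \tag{1}$$

Let $B\in\mathbb S$. Every $A$ with $A_{\mathcal S}=B$ makes $\langle A,S\rangle$ unbiased for $\langle B,\Sigma\rangle$. The oracle takes $A=B$. The best choice has asymptotic variance
$$v_P(B)=\min\{\mathbb Eq_A^2:\ A_{\mathcal S}=B\},$$
which is the semiparametric efficiency bound of the model defined by the zeros [10], [11]. With $B_{ab}=(e_ae_b^\top+e_be_a^\top)/2$, the bound for squared Frobenius loss is $V(P)/n$, where
$$V(P)=\sum_{(a,b)\in\mathcal S}v_P(B_{ab})$$
is the trace of the quadratic form $v_P$ on $\mathbb S$.

For $P=\mathcal N(0,\Sigma)$ we write $v_\Sigma$ for $v_P$. By duality,
$$v_\Sigma(B)=2\min_{A_{\mathcal S}=B}\|A\|_\Sigma^2=\max_{0\ne E\in\mathbb S}\frac{\langle B,E\rangle^2}{\mathcal I_\Sigma(E)},\qquad \mathcal I_\Sigma(E)=\tfrac12\|E\|_{\Sigma^{-1}}^2. \tag{2}$$
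Thus $v_\Sigma$ is the inverse of the Fisher information $\mathcal I_\Sigma$ on $\mathbb S$, and $V(P)/n$ is the Cramér–Rao bound.

**Definition 1.** A sequence of estimators is *efficient* over classes $\mathcal P_n$ if there are events $\mathcal E=\mathcal E_{n,P}$ with $\inf_{P\in\mathcal P_n}\Pr(\mathcal E)\to1$ and
$$\limsup_n\ \sup_{P\in\mathcal P_n}\ \frac{n\,\mathbb E\big[\|\widehat\Sigma-\Sigma\|_F^2\,1_{\mathcal E}\big]}{V(P)}\le1. \tag{3}$$

## III. Algorithm

### A. Weighted Least Squares: A Brief Review

For a weight $\Gamma\succ0$, define the linear map
$$\Pi_\Gamma(Y)=\arg\min_{E\in\mathbb S}\|Y-E\|_{\Gamma^{-1}}.$$
It is computed by solving a linear system with at most $s$ unknowns. It fixes $\mathbb S$ and annihilates $\Gamma X\Gamma$ whenever $X_{\mathcal S}=0$. Hence, for $B\in\mathbb S$,
$$\langle B,\Pi_\Gamma(Y)\rangle=\langle A,Y\rangle,\qquad A=\arg\min\{\|A'\|_\Gamma:\ A'_{\mathcal S}=B\}. \tag{4}$$

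For Gaussian data the ideal weight is $\Sigma$, and it must be estimated with small *relative* error. Using the oracle as the weight can require $n\gtrsim k\kappa^2$ for this (Proposition 11). We instead learn $\Sigma+2^{-t}I$ for $t=0,1,2,\dots$, and use each estimate as the weight for the next.

### B. Multistage Huber Estimation

The inputs are $\mathcal S$, $\kappa$, a confidence parameter $\ell\ge1$ and a pilot size $N\le n/4$. Set $T=\lceil\log_2\kappa\rceil$ and $\epsilon=\sqrt{k\kappa\ell/N}$.

Form the differences $y_i=(x_{2i-1}-x_{2i})/\sqrt2$ for $i\le N$. Take disjoint batches of them of sizes $N_t=\lfloor 2^{(t-T)/2}N/4\rfloor$, for $t=0,\dots,T$. These sizes sum to less than $N$.

Start from $\Gamma_0=2I$. At stage $t$, with $\alpha_t=k2^t/\epsilon$, compute
$$\widehat Z_t=\frac1{N_t}\sum_{i\in\text{batch }t}\rho'_{\alpha_t}\Big(\Gamma_t^{-1/2}\,\Pi_{\Gamma_t}(y_iy_i^\top)\,\Gamma_t^{-1/2}\Big),$$
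$$\Gamma_{t+1}=\Gamma_t^{1/2}\big(\widehat Z_t+\tfrac18I\big)\Gamma_t^{1/2}+2^{-t-1}I.$$

The pilot estimator and the final estimator are
$$\check\Sigma=\Gamma_T^{1/2}\widehat Z_T\Gamma_T^{1/2},\qquad \widehat\Sigma=\Pi_{\check\Sigma}(S),$$
where $S$ is the SCM of the remaining $n-2N$ observations. If some $\Gamma_t$ or $\check\Sigma$ is not positive definite, we set $\check\Sigma=I$. The procedure uses polynomially many linear solves and eigendecompositions.

## IV. Theoretical Results

**Assumption 2.** $\kappa^{-1}I\preceq\Sigma\preceq I$.

**Assumption 3.** For all symmetric $A$,
$$K^{-1}\|A\|_\Sigma^2\le\mathbb Eq_A^2\le K\big(\|A\|_\Sigma^2+\langle A,\Sigma\rangle^2\big).$$

**Assumption 4.** For some $\beta\in[1,K/2]$ and all symmetric $A$,
$$\mathbb Eq_A^2=2\beta\|A\|_\Sigma^2+(\beta-1)\langle A,\Sigma\rangle^2.$$

Assumptions 3 and 4 involve only four moments. Unlike the coordinatewise condition of [6], they restrict the joint law. Assumption 4 implies Assumption 3. It holds for elliptical laws with marginal kurtosis $3\beta$, such as Gaussian laws and $t$ laws with more than four degrees of freedom. For $K\ge2$, Assumption 3 also holds for linear images of independent standardized variables $z_j$ with $\operatorname{Var}(z_j^2)\in[1/K,K]$.

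**Theorem 5.** *Suppose that Assumptions 2 and 3 hold and that $\epsilon\le c$. With probability at least $1-5de^{-\ell}$ over the pilot sample, the following hold.*

*(a) $\operatorname{rel}(\check\Sigma,\Sigma)\le C\sqrt{k\kappa\ell/N}$.*

*(b) For all $B\in\mathbb S$,*
$$n\,\mathbb E\big[\langle B,\widehat\Sigma-\Sigma\rangle^2\mid\text{pilot}\big]\le C\,v_P(B).$$

*(c) Under Assumption 4, the factor $C$ in (b) can be replaced by $1+C\epsilon+CN/n$.*

**Corollary 6.** *If $k\kappa\log d=o(n)$, then for suitable $\ell$ and $N$ the estimator $\widehat\Sigma$ is efficient over the laws satisfying Assumptions 2 and 4, for every pattern.*

To see this, choose $\ell-\log d\to\infty$ and $k\kappa\ell\ll N\ll n$, and sum (c) over the $B_{ab}$.

The next theorem shows that the product $k\kappa$ cannot be improved. Let $\mathcal G(\mathcal S,\kappa)$ be the class of centered Gaussian laws with $\Sigma\in\mathbb S$ that satisfy Assumption 2.

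**Theorem 7.** *There are absolute constants $c_0,C_0>0$ such that the following hold for $k\ge4$.*

*(a) Suppose that $\kappa\to\infty$ and $\min(d,k\kappa)\ge C_0n$. There are patterns for which no estimator is efficient over $\mathcal G(\mathcal S,\kappa)$. For all estimators and all events as in Definition 1, the supremum in (3) is eventually at least $1+c_0$.*

*(b) Suppose that $\kappa\ge C_0$ and $k\kappa\le\min(n,d)$. There is a pattern such that every estimator satisfies $\operatorname{rel}(\widehat\Sigma,\Sigma)\ge c_0\sqrt{k\kappa/n}$ with probability at least $1/2$ under some law in $\mathcal G(\mathcal S,\kappa)$.*

Under the conditions of (b), Theorem 5(a) with $N\asymp n$ and $\ell\asymp\log d$ is therefore minimax optimal for worst-case patterns, up to a factor $\sqrt{\log d}$.

When the fourth moments have no structure, the number of zeros determines the threshold.

**Theorem 8.** *Fix $\gamma>0$ and a sufficiently large $K\ge K_0(\gamma)$. Let $\mathcal H(\mathcal S)$ consist of the laws with positive definite $\Sigma\in\mathbb S$ such that, for all symmetric $A$,*
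$$\|A\|_\Sigma^2\le K\,\mathbb Eq_A^2,\qquad \mathbb E|q_A|^{2(1+\gamma)}\le K(\mathbb Eq_A^2)^{1+\gamma}. \tag{5}$$
*For any sequence of patterns with $k\le d/2$, an efficient estimator over $\mathcal H(\mathcal S)$ exists if and only if $d^2=o(n)$.*

This obstruction disappears for well-conditioned laws whose zeros come from independence.

**Proposition 9.** *Let $k\le K$ and $\log d=o(n)$. Consider the laws such that:*

- *the subvectors $x_I$ and $x_J$ are independent whenever $(I\times J)\cap\mathcal S=\emptyset$;*
- *every coordinate has $4(1+\gamma)$-th absolute moment at most $K$;*
- *$\mathbb Eq_A^2\ge\|A\|_F^2/K$ for all symmetric $A$.*

*An efficient estimator exists over this class.*

**Remark 10.** Definition 1 ignores events of vanishing probability. The efficiency results therefore remain valid when $\mathcal S$ is replaced by any uniformly consistent support estimate, even one computed from the same data. Thresholding entrywise robust estimates [4] gives such an estimate when $d\to\infty$, the fourth moments are bounded, and the nonzero entries exceed a large multiple of $\sqrt{\log d/n}$, as in [6].

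Under Assumption 2, projecting $\widehat\Sigma$ onto $\{E\in\mathbb S:E\succeq\kappa^{-1}I\}$ makes it positive definite without increasing its Frobenius error.

## V. An Example

Let $d=2^r$ and $k=r+1$. The edges of the $r$-dimensional cube can be signed so that the signed adjacency matrix $H$ satisfies $H^2=rI$ [22]. Let $\mathcal S$ consist of the edges and the diagonal, so that $s=dk$. For $\kappa>2$, put
$$Q=H/\sqrt r,\qquad \Sigma=\tfrac12\big(I+(1-2/\kappa)Q\big).$$
The eigenvalues of $\Sigma$ are $1/\kappa$ and $1-1/\kappa$.

**Proposition 11.** *Let $P=\mathcal N(0,\Sigma)$, and let $S$ be the SCM of all $n$ observations. Then*
$$V(P)\le26d+\frac{16s}{\kappa^2},\qquad \mathbb E\|S_{\mathcal S}-\Sigma\|_F^2\ge\frac s{4n},\qquad \mathbb E\operatorname{rel}(S_{\mathcal S},\Sigma)^2\ge\frac{(k-104)\kappa^2}{32n}.$$

Take $\kappa=\sqrt k$ and $n\gg(\log d)^{5/2}$. By Corollary 6, our estimator has Frobenius error $O_P(\sqrt{d/n})$. The root mean square error of the oracle is at least $\frac12\sqrt{dk/n}$.

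## VI. Conclusions

The oracle rate is not the limit of sparse covariance estimation. For the elliptical laws considered here, the efficiency bound can be attained with far fewer observations than variables, and the worst-case sample size is governed by $k\kappa$. For the general class of Theorem 8 it is governed by $d^2$.

Three questions remain open: closing the factor $\log d$ between Corollary 6 and Theorem 7, finding the threshold for a given pattern such as a band, and adapting to unknown eigenvalue bounds.

## Appendix A: Proofs of Statistical Theory

We begin with two lemmas and then prove the results in order.

**Lemma 12.** *Let $\Gamma\succ0$, and let $(W_j)$ be an orthonormal basis of $\Gamma^{-1/2}\mathbb S\,\Gamma^{-1/2}$. Then*
$$\sum_jW_j^2\preceq k\|\Gamma\|\,\Gamma^{-1}.$$

*Proof:* Let $F_a=\Gamma^{-1/2}\operatorname{span}\{e_b:(a,b)\in\mathcal S\}$, which has dimension at most $k$. Let $\mathbb F$ be the space of matrices whose $a$-th column lies in $F_a$ for every $a$, with the Frobenius norm. Each $W_j\Gamma^{1/2}$ lies in $\Gamma^{-1/2}\mathbb S\subseteq\mathbb F$. The map $\xi\mapsto\sum_j\xi_jW_j\Gamma^{1/2}$ into $\mathbb F$ has squared operator norm at most $\|\Gamma\|$.

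Fix $u\in\mathbb R^d$ and put $z=\Gamma^{-1/2}u$. The map $X\mapsto Xz$ on $\mathbb F$ has squared Hilbert–Schmidt norm $\sum_az_a^2\dim F_a\le k|z|^2$. The composition of the two maps sends $e_j$ to $W_ju$. Therefore $\sum_j|W_ju|^2\le k\|\Gamma\|\,u^\top\Gamma^{-1}u$. ∎

**Lemma 13.** *Let $\theta\in\mathbb R^p$ be square integrable. Suppose that $(\theta,Y)$ has a positive joint density $f$, locally Lipschitz in $\theta$, with*
$$\mathbb E\big[\nabla_\theta\log f\,(\nabla_\theta\log f)^\top\big]\preceq J,\qquad J\succ0.$$
*Let $Y'$ be further data with conditional mutual information $I(\theta;Y'\mid Y)\le\Delta$. Then every estimator $\hat\theta(Y,Y')$ satisfies*
$$\mathbb E|\hat\theta-\theta|^2\ge\operatorname{tr}J^{-1}-2\Delta\|J^{-1}\|.$$

*Proof:* We may assume that the risk is finite. Let $\vartheta=J^{1/2}\theta$, and let $R$ be the second-moment matrix of $J^{1/2}(\hat\theta-\theta)$. Let $\Pi$ be any orthogonal projection, of rank $r$.

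The score of $(\Pi\vartheta,Y)$ is a conditional expectation of the projected full score, so its mean squared length is at most $r$. A density on $\mathbb R^r$ whose Fisher information has trace $j$ has differential entropy $\mathsf h\ge\frac r2\log(2\pi er/j)$ [23]. Apply this conditionally on $Y$ and use Jensen's inequality. This gives $\mathsf h(\Pi\vartheta\mid Y)\ge\frac r2\log(2\pi e)$. Hence
$$\tfrac r2\log(2\pi e)-\Delta\le\mathsf h(\Pi\vartheta\mid Y,Y')\le\tfrac r2\log(2\pi)+\tfrac12\operatorname{tr}(\Pi R).$$
The upper bound is the cross entropy with a standard Gaussian centered at the estimate.

Thus $\operatorname{tr}\Pi(I-R)\le2\Delta$ for all $\Pi$, so the positive part of $I-R$ has trace at most $2\Delta$. The risk equals $\operatorname{tr}J^{-1}-\operatorname{tr}J^{-1}(I-R)$, and the claim follows. ∎

### A. Proof of Theorem 5

*Proof:* Expanding the difference $y=(x-x')/\sqrt2$ gives $\operatorname{Var}(y^\top Ay)=\frac12\mathbb Eq_A^2+\|A\|_\Sigma^2$. Hence
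$$\mathbb E(y^\top Ay)^2\le(K+1)\big(\|A\|_\Sigma^2+\langle A,\Sigma\rangle^2\big). \tag{6}$$
We show by induction that
$$\Sigma+2^{-t}I\preceq\Gamma_t\preceq2(\Sigma+2^{-t}I). \tag{7}$$
This holds for $t=0$. Condition on the earlier batches and assume (7). Then $\Gamma_t$ has condition number at most $2^{t+2}$.

*Variance.* Let $(W_j)$ be as in Lemma 12 for $\Gamma_t$, and put $\widetilde\Sigma=\Gamma_t^{-1/2}\Sigma\Gamma_t^{-1/2}\preceq I$. The matrix that is clipped at stage $t$ is
$$Z=\sum_j\xi_jW_j,\qquad \xi_j=y^\top\Gamma_t^{-1/2}W_j\Gamma_t^{-1/2}y.$$
Since $\Sigma\in\mathbb S$, we have $\mathbb EZ=\widetilde\Sigma$. By (6) and $\Sigma\preceq\Gamma_t$,
$$\mathbb E\xi\xi^\top\preceq(K+1)\big(I+\mathbb E\xi\,\mathbb E\xi^\top\big).$$
For each $u$, pair this inequality with the Gram matrix of the vectors $W_ju$. Lemma 12 then gives
$$\mathbb EZ^2\preceq(K+1)\Big(\sum_jW_j^2+\widetilde\Sigma^2\Big)\preceq Ck2^tI.$$

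*Deviation.* Since $|\rho'_\alpha(z)-z|\le z^2/\alpha$ for real $z$, clipping causes a bias of norm at most $Ck2^t/\alpha_t=C\epsilon$. The clipped matrices have norm at most $\alpha_t$ and second moment at most $\mathbb EZ^2$. The matrix Bernstein inequality [24] shows that, with probability at least $1-2de^{-u}$,
$$\|\widehat Z_t-\widetilde\Sigma\|\le C\epsilon+C\sqrt{k2^tu/N_t}+C\alpha_tu/N_t.$$
Take $u=2^{(T-t)/2}\ell$. For small $\epsilon$ we have $N_t\ge2^{(t-T)/2}N/8$, so $k2^tu/N_t\le16\epsilon^2$. Hence $\|\widehat Z_t-\widetilde\Sigma\|\le C\epsilon\le1/8$. It follows that
$$\Sigma+2^{-t-1}I\preceq\Gamma_{t+1}\preceq\Sigma+\tfrac14\Gamma_t+2^{-t-1}I\preceq2(\Sigma+2^{-t-1}I).$$
This completes the induction. The failure probabilities sum to at most $2d\sum_{j\ge0}e^{-2^{j/2}\ell}\le5de^{-\ell}$.

At the last stage, (7) gives $\Gamma_T\preceq4\Sigma$. So $\operatorname{rel}(\check\Sigma,\Sigma)\le4\|\widehat Z_T-\widetilde\Sigma\|$, which proves (a).

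*Final step.* Let $A^\circ$ attain $v_P(B)$, and let $\hat A$ be given by (4) with $\Gamma=\check\Sigma$. By (a) and the minimality of $\hat A$,
$$\|\hat A\|_\Sigma\le(1+C\epsilon)\|A^\circ\|_\Sigma. \tag{8}$$
Given the pilot, $\langle B,\widehat\Sigma\rangle=\langle\hat A,S\rangle$ is unbiased. By (1) and Assumption 3, its variance is at most $(1+CN/n)\,\mathbb Eq_{\hat A}^2/n$.

Since $\langle\hat A-A^\circ,\Sigma\rangle=0$, Assumption 3 and (8) give
$$\mathbb Eq_{\hat A-A^\circ}^2\le K\|\hat A-A^\circ\|_\Sigma^2\le C\|A^\circ\|_\Sigma^2\le Cv_P(B).$$
This proves (b). Under Assumption 4, $\mathbb Eq_A^2=2\beta\|A\|_\Sigma^2+(\beta-1)\langle B,\Sigma\rangle^2$ whenever $A_{\mathcal S}=B$. So (8) proves (c). ∎

### B. Proof of Theorem 7

*Proof:* There is an absolute $g\in(0,1]$ such that, for every large even $M$, some connected cubic graph on $M$ vertices has a Laplacian $L_0$ with all nonzero eigenvalues in $[g,6]$ [25].

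Replace each vertex by a block of $m=\lfloor k/4\rfloor$ coordinates. Let the pattern consist of the diagonal blocks and the blocks of adjacent vertices. Each row then has $4m\le k$ entries, and $\dim\mathbb S\le\frac52Mm^2$. Put
$$L=L_0\otimes I_m,\qquad U=M^{-1/2}\mathbf 1\otimes I_m.$$
The columns of $U$ are an orthonormal basis of $\ker L$. Let $U_\perp$ complete this basis, and let $L^+$ be the pseudoinverse of $L$.

**Part (a).** Replacing $k$ by $\min\{k,4+\lceil C_0n/\kappa\rceil\}$, we may assume $m=o(n)$. Let $w,\Lambda\ge1$ be absolute constants, chosen in Step 3. We first treat one copy of the graph, with
$$\Lambda n\le Mm\le3\Lambda n.$$
Then $M\to\infty$. The $O(\cdot)$ and $o(\cdot)$ terms below are uniform over such $M$ and may depend on $w,\Lambda$. The constants $C$ do not depend on $w,\Lambda$.

*Step 1: a prior on nearly singular matrices.* Let $\mathbb S_0=\{\theta\in\mathbb S:U^\top\theta U=0\}$, which has codimension at most $m^2$. Let $h=w/\sqrt n$, and let $\theta/h$ be standard Gaussian on $\mathbb S_0$.

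The law of $\theta$ is invariant under conjugation by $I_M\otimes O$ for orthogonal $O$. So $\mathbb E\,U^\top\theta L^+\theta U=\sigma I_m$ for a scalar $\sigma$. Each block of $\theta U$ is $M^{-1/2}$ times a sum of four blocks of $\theta$. Therefore
$$\|\theta U\|_F^2\le\frac4M\|\theta\|_F^2,\qquad \sigma\le Ch^2m\le\frac{Cw^2\Lambda}M. \tag{9}$$
Set $\eta=g^2/672$ and $\tau=\eta/M$, and define
$$\Sigma_\theta=L+(\sigma+2\tau)I+\theta\in\mathbb S.$$

For a suitable sequence $\zeta\to0$, the following event has probability tending to one:
$$\|\theta\|<\zeta,\qquad \|\theta\|_F^2\le5h^2Mm^2,\qquad \|U^\top\theta L^+\theta U-\sigma I\|\le\zeta/M. \tag{10}$$

For the first bound, Jensen's inequality allows comparison with a standard Gaussian on all of $\mathbb S$. Since $\|\theta\|$ is at most four times the largest block norm, $\mathbb E\|\theta\|\le Ch\sqrt{m+\log M}\to0$. The second bound follows from Chebyshev's inequality.

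For the third, fix a unit vector $u\in\mathbb R^m$. The Gaussian vector $(L^+)^{1/2}\theta Uu$ has covariance of trace $\sigma$ and, by (9), of norm at most $\lambda=4h^2/(gM)$. By [26, Lemma 1], its squared length differs from $\sigma$ by at most $2\sqrt{\sigma\lambda t}+2\lambda t$ with probability at least $1-2e^{-t}$. For $t=m\sqrt M$, this deviation is $O(M^{-5/4})$. A union bound over a $1/4$-net of size $9^m$ proves the third bound.

Call $\theta$ *good* if (10) holds. For good $\theta$, put
$$\Sigma_\perp=U_\perp^\top\Sigma_\theta U_\perp,\qquad \widetilde U=U-U_\perp\Sigma_\perp^{-1}U_\perp^\top\theta U.$$
Then $\|\Sigma_\perp-U_\perp^\top LU_\perp\|=o(1)$ and $\|\widetilde U-U\|^2=O(1/M)$. The Schur complement of $\Sigma_\perp$ is
$$R_\theta=\widetilde U^\top\Sigma_\theta\widetilde U=(\sigma+2\tau)I-U^\top\theta U_\perp\Sigma_\perp^{-1}U_\perp^\top\theta U=2\tau I+o(1/M).$$
So for large $n$,
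$$\tau I\preceq R_\theta\preceq3\tau I. \tag{11}$$
From $\Sigma_\theta^{-1}=U_\perp\Sigma_\perp^{-1}U_\perp^\top+\widetilde UR_\theta^{-1}\widetilde U^\top$, we obtain $\frac\tau2I\preceq\Sigma_\theta\preceq7I$.

*Step 2: the Cramér–Rao bound is small.* Let $\Gamma=L+UU^\top$ and $V_0=\operatorname{tr}v_\Gamma$. The spectrum of $\Gamma$ lies in $[g,6]$. By (2),
$$2g^2\|B\|_F^2\le v_\Gamma(B)\le72\|B\|_F^2,\qquad V_0\le180Mm^2. \tag{12}$$
For good $\theta$ we have $\Sigma_\theta\preceq(1+o(1))\Gamma$, and hence $v_{\Sigma_\theta}\le(1+o(1))v_\Gamma$. We now find a large subspace on which $v_{\Sigma_\theta}$ is smaller still.

Write the blocks of $\sqrt M\,\widetilde U$ as $I+D_i$. Then $\sum_i\|D_i\|_F^2=O(m)$. Choose an independent set $\mathcal J$ of at least $M/4$ vertices, and a neighbor $i'$ of each $i\in\mathcal J$. Consider the $Mm\times m$ matrices $X$ whose blocks satisfy two conditions:

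- $X_i=0$ for $i\notin\mathcal J$;
- for $i\in\mathcal J$, the rows of $X_i$ lie in the span of the right singular vectors of $D_{i'}$ with singular value at most $1/2$.

Only $O(m)$ singular values are excluded in total. So these $X$ form a space of dimension at least $Mm^2/4-O(m^2)\ge Mm^2/5$.

Put $A=\sqrt M(\widetilde UX^\top+X\widetilde U^\top)$ and $B=A_{\mathcal S}$. For $i\in\mathcal J$, block $(i,i')$ of $B$ is $X_i(I+D_{i'})^\top$. Thus $\|B\|_F\ge\|X\|_F/2$. By (11),
$$v_{\Sigma_\theta}(B)\le2\|A\|_{\Sigma_\theta}^2\le2\cdot4M\cdot3\tau\cdot7\,\|X\|_F^2\le g^2\|B\|_F^2.$$
Take traces over this space of matrices $B$ and over its orthogonal complement in $\mathbb S$. With (12), this gives, for all good $\theta$,
$$\operatorname{tr}v_{\Sigma_\theta}\le V_0-\big(g^2/5-o(1)\big)Mm^2. \tag{13}$$

*Step 3: the Bayes risk is close to $V_0/n$.* We define data for every $\theta$, good or not. Let $\pi$ be the Frobenius projection of $\mathbb S_0$ onto its convex subset $\{\|\theta\|\le\zeta\}$. Let $Y$ consist of $n$ independent draws from $\mathcal N(0,U_\perp^\top\Sigma_{\pi(\theta)}U_\perp)$.

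For good $\theta$, let $Y'$ be the $nm$ coordinates along $U$ that complete $Y$ to a sample from $\mathcal N(0,\Sigma_\theta)$. For other $\theta$, let $Y'$ be independent $\mathcal N(0,\sigma+2\tau)$ noise.

Each coordinate of $Y'$ has variance $\sigma+2\tau$. Given $(\theta,Y)$, the vector $Y'$ is Gaussian with covariance at least $\tau I$, by (11). Hence
$$I(\theta;Y'\mid Y)\le\frac{nm}2\log\frac{\sigma+2\tau}\tau\le\frac{Mm^2}{2\Lambda}\log(Cw^2\Lambda).$$

When $\|\theta\|<\zeta$, the Fisher information of $Y$ is at most $(1+o(1))n\mathcal I_\Gamma$ on $\mathbb S_0$. The remaining $\theta$ have probability $o(1)$. For them the information is at most $Cn\mathcal I_\Gamma$, because $\pi$ is 1-Lipschitz. The prior contributes $h^{-2}I\preceq72w^{-2}n\mathcal I_\Gamma$. So Lemma 13 applies with
$$J=(1+72w^{-2}+o(1))\,n\,\mathcal I_\Gamma|_{\mathbb S_0}.$$

By (12) and eigenvalue interlacing, the inverse of $\mathcal I_\Gamma|_{\mathbb S_0}$ has norm at most $72$ and trace at least $V_0-72m^2$. Every estimator therefore satisfies
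$$n\,\mathbb E\|\hat\theta-\theta\|_F^2\ge V_0-CMm^2\Big(\frac1{w^2}+\frac{\log(Cw^2\Lambda)}\Lambda+o(1)\Big).$$
Choose $w$ and then $\Lambda$ so that the right side is eventually at least $V_0-g^2Mm^2/20$.

Now condition the prior on $\theta$ being good. The Bayes estimator for this prior lies in the Frobenius ball of (10). Its loss integrated over the bad $\theta$ is $o(Mm^2/n)$. So for large $n$,
$$n\cdot(\text{Bayes risk of the conditioned prior})\ge V_0-g^2Mm^2/10. \tag{14}$$

*Step 4: filling the dimension.* Since $d\ge C_0n$, all but fewer than $2m$ coordinates can be partitioned into copies of the construction, each with an even $M$ in the allowed range. Give the copies independent conditioned priors. Make the remaining coordinates isolated, with variance one. They add at most $4m=o(dm)$ to $V(P)$.

Bayes risks add over the copies, and $V(P)$ is at most the sum of the contributions of the copies and the isolated coordinates. Let $\bar V\le Cdm$ be the supremum of $V(P)$ over these laws. By (13) and (14), the total Bayes risk is at least $(\bar V+c\,dm)/n$.

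Any estimator can be projected onto the product of the Frobenius balls in (10) without increasing its loss. The projected loss is $O(dm/n)$, so deleting an event of probability $o(1)$ changes its expectation by $o(dm/n)$. This gives the ratio $1+c_0$.

Finally, divide all covariances by $7$, which does not change the ratio. Assumption 2 then holds if $14M/\eta\le\kappa$. Since $M\le24\Lambda n/k$, it suffices that $C_0\ge336\Lambda/\eta$.

**Part (b).** Let $M$ be the largest even integer not exceeding $\kappa/20$. Use one copy of the graph and pad it with isolated coordinates of variance one. Put $\Sigma_0=L+I/M$ and
$$\theta=a\operatorname{diag}(F_1,\dots,F_{M/2},-F_1,\dots,-F_{M/2}),\qquad a=c_1/\sqrt n,$$
where the $F_i$ are symmetric $m\times m$ sign matrices of norm at most $C\sqrt m$.

At least half of all symmetric sign matrices qualify, and both do when $m=1$. So the admissible $\theta$ form a subset of size at least $2^{p/2}$ of a Hamming cube of dimension $p=Mm(m+1)/4$. Greedy packing gives $e^{cMm^2}$ of them with pairwise distances $\|\theta-\theta'\|_F^2\ge ca^2Mm^2$.

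These matrices and their differences satisfy $U^\top\theta U=0$ and $\|\theta U\|_F^2=\|\theta\|_F^2/M$. With $\tilde\theta=\Sigma_0^{-1/2}\theta\Sigma_0^{-1/2}$, it follows that
$$\|\tilde\theta\|\le C\sqrt M\|\theta\|,\qquad \|\tilde\theta\|_F\le C\|\theta\|_F,\qquad \|\tilde\theta\|\ge\frac{\|\tilde\theta U\|_F}{\sqrt m}\ge\frac{\|\theta\|_F}{\sqrt{7m}}.$$

Since $Mm\le n$, the first bound gives $\frac12\Sigma_0\preceq\Sigma_0+\theta\preceq\frac32\Sigma_0$ for small $c_1$. So Assumption 2 holds after division by $10$, and relative errors may be measured against $\Sigma_0$ at the cost of a constant.

By the second bound, the Kullback–Leibler divergence of the sample from its law under $\Sigma_0$ is at most $Cc_1^2Mm^2$. By the third, the hypotheses are $ca\sqrt{Mm}$-separated in relative spectral norm. Since $Mm\asymp k\kappa$, Fano's inequality proves (b) for small $c_1$ and large $C_0$. ∎

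### C. Proof of Theorem 8

*Proof of sufficiency:* Choose $d^2\ll N\ll n$ and $\alpha=(N/d^2)^{1/4}$. Let $P_N$ and $\tilde\mu$ be the empirical law and the mean of the first $N$ observations. Define the Huber seminorm
$$[f]=\inf\{t>0:\ P_N\,\rho_\alpha(f/t)\le1/2\}.$$
It satisfies $[f]\le\|f\|_{L_2(P_N)}$.

The functions $f=q_A+a$, with $a\in\mathbb R$, form a space of dimension at most $d^2$. On its $L_2(P)$ unit sphere, symmetrization and contraction give
$$\mathbb E\sup_f|(P_N-P)\rho_\alpha(f)|\le C\alpha d/\sqrt N\to0.$$
On the same sphere, (5) gives $|P\rho_\alpha(f)-1/2|\le C\alpha^{-2\gamma}\to0$. By convexity of $\rho_\alpha$, we obtain $[f]=(1+o_P(1))\|f\|_{L_2(P)}$ uniformly on the space.

Replacing $\mu$ by $\tilde\mu$ in $q_A$ adds a constant and the term $-2(x-\mu)^\top A(\tilde\mu-\mu)$. The $L_2(P_N)$ norm of this term is at most
$$2\|A\|_\Sigma\,|\Sigma^{-1/2}(\tilde\mu-\mu)|\,\big(P_N|\Sigma^{-1/2}(x-\mu)|^2\big)^{1/2}=\|A\|_\Sigma\,O_P(d/\sqrt N).$$
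By (5), this is $o_P(1)\|q_A\|_{L_2(P)}$, uniformly in $A$.

For each $B=B_{ab}$, let $\hat A$ solve the convex problem of minimizing $[(x-\tilde\mu)^\top A(x-\tilde\mu)+t]$ over $t\in\mathbb R$ and $A_{\mathcal S}=B$. On one pilot event of probability $1-o(1)$, we have $\mathbb Eq_{\hat A}^2\le(1+o(1))v_P(B)$ for all these $B$. Estimate $\Sigma_{ab}$ by $\langle\hat A,S\rangle$, where $S$ is the SCM of the other observations. Efficiency follows from (1) and (5). ∎

*Proof of necessity:* Pass to a subsequence on which $d^2/n$ is bounded below. At least $d^2/4-d$ unordered pairs in $\{2,\dots,d\}$ lie outside $\mathcal S$, and some bipartition separates half of them. For a small fixed $\delta>0$, select $D=\lfloor\delta^2n\rfloor$ separated pairs. The $O(\cdot)$ constants below do not depend on $\delta$.

*Construction.* Let $z_2,\dots,z_d$ be i.i.d. and symmetric, with $z_j^2$ uniform on $\{1/2,3/2\}$. Let $\phi\in\mathbb R^D$ list the products $z_jz_l$ over the selected pairs. Then $\mathbb E\phi\phi^\top=I$ and $|\phi|^2\le9D/4$. Flipping one side of the bipartition shows that $\phi$ and $-\phi$ have the same law.

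Fix a smooth odd function $\psi$ with $\psi(u)=u$ on $[-\frac14,\frac14]$, $0\le\psi'\le1$ and $|\psi|\le\frac12$. For parameters $\nu\in\mathbb R$ and $b\in\mathbb R^D$, let $\xi\in\{\pm1\}$ satisfy
$$\mathbb E[\xi\mid z]=\psi(\nu+b^\top\phi).$$
With an independent fair sign $\varepsilon$, define the observation
$$x=\Big(\varepsilon\sqrt{2+\xi},\ z_2/\sqrt{dk},\ \dots,\ z_d/\sqrt{dk}\Big).$$
Its covariance is diagonal, and $\Sigma_{11}=2+\mathbb E\xi$.

Condition (5) is invariant under rescaling of coordinates, so we drop the factors $1/\sqrt{dk}$ to verify it. Then $q_A$ is a sum of three terms: $A_{11}(\xi-\mathbb E\xi)$, a centered quadratic form in $z$, and $2\varepsilon\sqrt{2+\xi}\sum_{j\ge2}A_{1j}z_j$.

The third term is orthogonal to the first two, and $\operatorname{Var}(\xi\mid z)\ge3/4$. So each term has $L_2$ norm at most $C\|q_A\|_{L_2}$. By the Khintchine and Hanson–Wright inequalities, the $L_2$ and $L_{2(1+\gamma)}$ norms of each term are comparable to the Frobenius norm of the corresponding part of $A$. This proves (5).

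*The efficiency bound.* Let $b\sim\mathcal N(0,I/n)$. Independently, let $\nu$ have density $h^{-1}\cos^2(\pi\nu/2h)$ on $[-h,h]$, where $h=\delta^{-2}/\sqrt n$. Given $z$, the variable $b^\top\phi$ is Gaussian with variance at most $9\delta^2/4$.

The entries other than $(1,1)$ contribute $o(1)$ to $V(P)$. Also $v_P(B_{11})\le\min\{1,\mathbb E(\xi-b^\top\phi)^2\}$. Since $|\psi(u)-u|\le C|u|^3$,
$$\mathbb E_{\rm prior}V(P)\le1-\delta^2+O(\delta^4)+o(1). \tag{15}$$

*The Bayes risk.* Let $\phi_i$ be the feature vector of observation $i$, and put $a=-\frac1{2n}\sum_i\phi_i$. Conditionally on all the $z$'s, let $G$ be the derivative, in the direction $(1,a)$, of the log joint density of $(\nu,b)$ and the $\xi_i$. Integration by parts gives $\mathbb E(\hat\nu-\nu)G=1$ for every bounded estimator $\hat\nu$.

With $f_i=\nu+b^\top\phi_i$,
$$\mathbb EG^2=\sum_i\mathbb E\Big[\frac{\psi'(f_i)^2}{1-\psi(f_i)^2}(1+a^\top\phi_i)^2\Big]+\frac{\pi^2}{h^2}+n\,\mathbb E|a|^2.$$
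Put $u_i=|\phi_i|^2/n$. The prior average of the fraction is at most $1+u_i+O(\delta^4)+o(1)$. Moreover,
$$\mathbb E[(1+a^\top\phi_i)^2\mid\phi_i]\le1-\tfrac34u_i+O(\delta^4),\qquad n\,\mathbb E|a|^2=D/4.$$
Hence $\mathbb EG^2\le n(1+\delta^2/2+O(\delta^4)+o(1))$. By the Cauchy–Schwarz inequality,
$$n\,\mathbb E(\hat\nu-\nu)^2\ge1-\delta^2/2-O(\delta^4)-o(1). \tag{16}$$

By symmetry, $\mathbb E_z\psi(b^\top\phi)=0$. Therefore $|\Sigma_{11}-2|\le h$, and for large $n$,
$$|\Sigma_{11}-2-\nu|\le h\Pr\nolimits_z(|b^\top\phi|>1/5).$$
The right side has prior $L_2$ norm at most $Che^{-c/\delta^2}=O(\delta^4/\sqrt n)$. So (16) also bounds the Bayes risk for $\Sigma_{11}$.

Clip any estimator of $\Sigma_{11}$ to $[2-h,2+h]$. For small $\delta$, (15) and (16) give a law under which $n$ times its risk is at least $V(P)+\delta^2/4$, while $V(P)\le1+o(1)$. The clipped loss is at most $4\delta^{-4}/n$, so events of vanishing probability do not affect this conclusion. Hence (3) fails. ∎

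### D. Proof of Proposition 9

*Proof:* In this proof, subscripts denote coordinates of $\bar x=x-\mu$. Suppose that $l$ has graph distance at least $3$ from $\{a,b\}$. If $(j,l)\in\mathcal S$, then $(\bar x_j,\bar x_l)$ is independent of $(\bar x_a,\bar x_b)$. Otherwise $\bar x_l$ is independent of the other three variables. In both cases $\operatorname{Cov}(\bar x_a\bar x_b,\bar x_j\bar x_l)=0$.

So the matrix of the form $A\mapsto\mathbb Eq_A^2$ has at most $4k^4$ nonzero entries in each row and column, in known positions. These entries are polynomials in moments of order at most four. Median-of-means estimates from $N$ observations, with $\log d\ll N\ll n$, are uniformly consistent for all these moments.

The estimated form therefore has error $o_P(1)$ in operator norm, and so relative error $o_P(1)$. Minimize it over $A_{\mathcal S}=B_{ab}$ and apply the minimizer to the SCM of the other observations. Since $\|\Sigma\|\le C$, efficiency follows from (1). ∎

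### E. Proof of Proposition 11

*Proof:* We have $\Sigma^{-1}\succeq\kappa(I-Q)/2$. Let $E\in\mathbb S$ have zero diagonal. The cube is bipartite, so $\operatorname{tr}(E^2Q)=0$, and
$$\mathcal I_\Sigma(E)\ge\frac{\kappa^2}8\big(\|E\|_F^2+\langle E,QEQ\rangle\big).$$

Adjacent vertices are joined by at most $3r$ walks of length three. So the compression of $E\mapsto QEQ$ to matrices supported on the edges has squared Hilbert–Schmidt norm at most $dr\cdot3r/r^2=3d$. At most $12d$ of its eigenvalues lie below $-1/2$.

Hence all but $13d$ eigenvalues of $\mathcal I_\Sigma$ on $\mathbb S$ are at least $\kappa^2/16$. All of them are at least $1/2$, because $\Sigma\preceq I$. This proves the bound on $V(P)$.

The covariance operator of $\sqrt{n-1}\,(S_{\mathcal S}-\Sigma)$ has norm at most $2$. Its trace is $\sum_{(a,b)\in\mathcal S}(\Sigma_{aa}\Sigma_{bb}+\Sigma_{ab}^2)\ge s/4$, which gives the second claim. Restricting to the large eigenvalues of $\mathcal I_\Sigma$ yields
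$$\mathbb E\|S_{\mathcal S}-\Sigma\|_{\Sigma^{-1}}^2\ge\frac{\kappa^2}{8n}\Big(\frac s4-26d\Big).$$
Dividing by $d$ gives the third claim. ∎
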